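# Scout Banzhaf: Lower Bounds and an Asymptotically Optimal Estimator for Banzhaf Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Banzhaf values measure the importance of $n$ features, and they solve a least squares problem with $2^n$ rows. Kernel Banzhaf solves this problem to within a factor $1+\epsilon$, with probability $1-\delta$, from $O(n\log\frac n\delta+\frac{n}{\delta\epsilon})$ evaluations of the set function. We determine how far this guarantee can be improved. Suppose $\epsilon\to0$, $\delta\le1/4$, and $\log(1/\delta)/\epsilon$ is subexponential in $n$. Then the number of evaluations that is necessary and sufficient for arbitrary set functions is
$$(1+o(1))\,\frac{\max\{n,\ 2\log(1/\delta)\log(1/\epsilon)\}}{\epsilon}.$$
The lower bound covers all adaptive randomized estimators and rules out the sub-Gaussian rate $O((n+\log\frac1\delta)/\epsilon)$. The upper bound comes from a new adaptive estimator, Scout Banzhaf. When the second term of the maximum is the larger one, non-adaptive estimators need asymptotically at least twice as many evaluations.

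## 1 Introduction

Feature attributions are used to audit the decisions of machine learning models. They are usually computed by randomized algorithms, and an audit may involve a great many of them. To trust them all, one needs each to be accurate with very high probability.

A model with $n$ features defines a set function $v:2^{[n]}\to\mathbb R$. The Banzhaf value of feature $i$ (Banzhaf, 1965) is
$$\phi_i=\frac1{2^{n-1}}\sum_{S\subseteq[n]\setminus\{i\}}[v(S\cup\{i\})-v(S)].$$
The cost of estimating $\phi$ is measured in *samples*, that is, evaluations of $v$.

Monte Carlo methods achieve squared error $\epsilon\max_Sv(S)^2$ with $O(\frac n\epsilon\log\frac n\delta)$ samples (Wang & Jia, 2023), recently improved to $O(\frac n\epsilon\log\frac1\delta)$ (Li et al., 2026). Y. Liu et al. (2024) obtained a relative guarantee through regression. Let $\mathbf A_{S,i}=\mathbb 1[i\in S]-\frac12$ and $\mathbf b_S=v(S)$. Then $\phi$ minimizes $\|\mathbf A\phi-\mathbf b\|$. With $O(n\log\frac n\delta+\frac n{\delta\epsilon})$ samples, their Kernel Banzhaf estimate satisfies
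$$\|\mathbf A\tilde\phi-\mathbf b\|^2\le(1+\epsilon)\|\mathbf A\phi-\mathbf b\|^2\tag{1}$$
with probability $1-\delta$.

They argue that this is nearly optimal by appeal to the active regression lower bound of Chen & Price (2019). That bound concerns a worst-case design matrix and constant $\delta$. For small $\delta$, the best upper bound we know of for (1) is $O(\frac n\epsilon\log\frac1\delta)$, obtained by repeating the algorithm of Chen and Price and selecting a central answer (Hsu & Sabato, 2016). Other recent work studies mean squared error (Z. Liu et al., 2026) and exact recovery for games of bounded interaction order (Uribarri & Matakos, 2026).

**Our Contributions.** We find the sample complexity of (1), including its leading constant, when $\epsilon$ is small, $\delta\le1/4$, and the budget is subexponential in $n$. It is asymptotic to
$$m_*=\frac{\max\{n,\ 2\log(1/\delta)\log(1/\epsilon)\}}{\epsilon}.$$
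To leading order, confidence is therefore free until $\delta=\exp(-n/(2\log\frac1\epsilon))$.

The second term has a geometric source. An estimator with $m$ samples can miss a set of measure $p=\log(1/\delta)/m$ with probability about $\delta$. If that set lies far out in one direction of the cube, missing it causes relative error about $2p\log(1/p)$. Most of our work goes into showing that this and ordinary noise are the only obstacles.

In summary:

1. In the regime above, every estimator needs $(1-o(1))m_*$ samples. For non-adaptive estimators, the lower bound holds with $4$ in place of $2$ (Theorem 3.1). Kernel Banzhaf itself needs $\Omega(n/(\delta\epsilon))$ samples when $\delta$ is small but not exponentially small (Proposition 3.2).
2. For all $n$ and all $\epsilon,\delta\le1/2$, a simple estimator achieves (1) with $O(m_*)$ uniform samples (Theorem 4.1).
3. In the regime above, Scout Banzhaf achieves (1) with $(1+o(1))m_*$ adaptive samples (Theorem 4.3).

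## 2 Background

We identify $S$ with $x\in\{\pm1\}^n$, where $x_i=1$ if and only if $i\in S$. Expectations over $x$ are uniform and logarithms are natural. The letter $C$ denotes absolute constants that may change between uses. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm. For functions on the cube, define
$$\|g\|^2=\mathbb E[g(x)^2],\qquad\theta(g)=\mathbb E[g(x)x],\qquad\Sigma(g)=\mathbb E[g(x)xx^\top].$$
Bessel's inequality gives $\|\theta(g)\|\le\|g\|$.

Put $\theta=\theta(v)=\phi/2$ and $\sigma=\|v-\langle\theta,\cdot\rangle\|\le\|v\|$. Every vector $\tilde\theta$ satisfies
$$\|v-\langle\tilde\theta,\cdot\rangle\|^2=\sigma^2+\|\tilde\theta-\theta\|^2.\tag{2}$$
The rows of $\mathbf A$ are the vectors $x/2$. So with $\tilde\theta=\tilde\phi/2$, guarantee (1) is equivalent to
$$\|\tilde\theta-\theta\|^2\le\epsilon\sigma^2.\tag{3}$$
This is also the bound $\|\tilde\phi-\phi\|^2\le\epsilon\gamma\|\phi\|^2$ of Y. Liu et al. (2024, Corollary 3.3).

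**Estimators.** An *$(\epsilon,\delta)$-estimator with $m$ samples* is a randomized algorithm that always makes at most $m$ evaluations and, for every $v$, satisfies (3) with probability at least $1-\delta$. It is *non-adaptive* if the points it evaluates do not depend on the values it sees.

**Asymptotic Regime.** Call $(n,\epsilon,\delta)$ *$c$-admissible* if
$$0<\epsilon\le c,\qquad0<\delta\le1/4,\qquad\log(1/\delta)/\epsilon\le e^{cn}.$$
The notation $o(\cdot)$ refers to $c\to0$, uniformly over admissible triples. In this limit $n\to\infty$, $\log(1/\epsilon)=o(n)$, and $m_*=e^{o(n)}$.

## 3 Lower Bounds

### 3.1 Arbitrary Estimators

**Theorem 3.1 (Sample Complexity Lower Bound).** *For $c$-admissible parameters, as $c\to0$, every $(\epsilon,\delta)$-estimator needs $m\ge(1-o(1))m_*$ samples. A non-adaptive one needs*
$$m\ge(1-o(1))\frac{\max\{n,\ 4\log(1/\delta)\log(1/\epsilon)\}}\epsilon.$$

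The first part of the proof uses Gaussian noise, as Chen & Price (2019) do. The second combines the unseen-atom argument from mean estimation (Devroye et al., 2016) with the extremal sets of the level-one inequality (O'Donnell, 2014, Chapter 5).

*Proof.* Fix a small $\eta>0$. We may assume that $m\le2m_*=e^{o(n)}$ and that the estimator evaluates exactly $m$ distinct points. In each part we draw $v$ at random and bound the average failure probability for every fixed value of the estimator's coins.

*The dimension term.* Let $v(x)=\langle a,x\rangle+z(x)$, where $a\sim\mathcal N(0,I)$ and the $z(x)$ are independent standard Gaussians. Let $X$ have the evaluated points as rows. Given the transcript, $a$ is Gaussian with precision matrix $I+X^\top X$, whose eigenvalues $\pi_i$ have average $m+1$. For $\lambda>0$, convexity of $\pi\mapsto\log(1+2\lambda/\pi)$ gives
$$\mathbb E\big[e^{-\lambda\|\tilde\theta-a\|^2}\mid\text{transcript}\big]\le\prod_i(1+2\lambda/\pi_i)^{-1/2}\le\Big(1+\frac{2\lambda}{m+1}\Big)^{-n/2}.$$
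Take $2\lambda=(m+1)\eta/(1-\eta)$. By Markov's inequality,
$$\Pr\Big[\|\tilde\theta-a\|^2\le\frac{(1-\eta)n}{m+1}\Big]\le\big(e^\eta(1-\eta)\big)^{n/2}=o(1).$$
Also $\mathbb E\|\theta-a\|^2=n2^{-n}=o(\epsilon)$, and $\sigma^2\le\|z\|^2$, which tends to $1$ in probability. So if $m+1\le(1-2\eta)n/\epsilon$, then (3) fails with probability $1-o(1)$.

It remains to treat the case $4\log(1/\delta)\log(1/\epsilon)\ge n$, in which $\log(1/\delta)\to\infty$. Draw $u$ uniformly from $\{\pm1\}^n$, and set
$$t=\sqrt{2(1-\eta)\log(1/\epsilon)},\qquad H_u=\{x:\langle x,u\rangle\ge t\sqrt n\}.$$
Since $t\to\infty$ and $t=o(\sqrt n)$, the moderate deviation principle (Dembo & Zeitouni, 1998, Section 3.7) shows that $H_u$ has measure
$$q=e^{-(1+o(1))t^2/2}=\epsilon^{1-\eta+o(1)}.$$
Among any $m$ fixed points, the number $k$ that lie in $H_u$ has mean $qm$.

*The confidence term.* Let $B$ be a uniformly random subset of $H_u$ of size $\lfloor2^n\epsilon/t^2\rfloor+1$. Its measure $p$ exceeds $\epsilon/t^2$ and equals $(1+o(1))\epsilon/t^2=o(q)$. Let $v=\pm\mathbb 1_B$ with a uniform sign. Projecting $\theta$ onto $u/\sqrt n$ gives
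$$\|\theta\|^2\ge t^2p^2>\epsilon p\ge\epsilon\sigma^2,$$
so no output satisfies (3) for both signs.

Consider the $m$ points that the estimator evaluates when every answer is zero. If $B$ misses them all, the output does not depend on the sign. Given $u$, this happens with probability at least
$$\Big(1-\frac{|B|}{|H_u|-m}\Big)^k=e^{-(1+o(1))kp/q}.$$
Jensen's inequality gives $\delta\ge\frac12e^{-(1+o(1))pm}$. Hence $m\ge(1-o(1))t^2\log(1/\delta)/\epsilon$.

*Non-adaptive estimators.* Let $\alpha=(1+\eta)\sqrt{\epsilon/(qt^2)}=o(1)$. Let $v(x)=s\,z(x)\mathbb 1_{H_u}(x)$, where $s$ is a uniform sign and the $z(x)$ are now independent signs of mean $\alpha$. Then $\sigma^2\le q$.

Given $u$, the quantity $s\langle\theta,u\rangle/\sqrt n$ is a linear form in the $z(x)$. Its mean is at least $\alpha qt=(1+\eta)\sqrt{\epsilon q}$, and its squared coefficients sum to at most $2^{-n}$. By Hoeffding's inequality, it exceeds $\sqrt{\epsilon q}$ except with probability $\exp(-\eta^2\epsilon q2^{n-1})\le\delta$. So the sign of $\langle\tilde\theta,u\rangle$ equals $s$ with probability at least $1-2\delta$.

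Given $u$, a non-adaptive estimator sees $k$ independent signs of mean $s\alpha$ and nothing else about $s$. Summing the smaller of the two likelihoods shows that any guess of $s$ errs with probability at least
$$\frac12(1-\alpha^2)^{k/2}\;\mathbb E\Big[\Big(\frac{1-\alpha}{1+\alpha}\Big)^{|S_k|/2}\Big],$$
where $S_k$ is a sum of $k$ uniform signs. Averaging over $u$, we have $\mathbb Ek=qm$ and $\mathbb E|S_k|\le\sqrt{qm}$. With $y=\alpha\sqrt{qm}$, Jensen's inequality gives $4\delta\ge e^{-(1+o(1))(y^2/2+y)}$. Therefore
$$(1+\eta)^2\epsilon m/t^2=y^2\ge(2-o(1))\log(1/\delta).$$
Letting $\eta\to0$ in all three parts proves the theorem. ∎

### 3.2 Kernel Banzhaf

The factor $1/\delta$ in the guarantee for Kernel Banzhaf cannot be removed by a better analysis. The reason is the same as for the sample mean of heavy-tailed data (Catoni, 2012).

**Proposition 3.2.** *There is an absolute $c_0>0$ such that the following holds. If $\delta\le c_0$ and $m$ is even with $2n\le m\le\min\{c_0n/(\delta\epsilon),\ \delta2^n\}$, then on some set function Kernel Banzhaf with $m$ samples violates (1) with probability greater than $\delta$.*

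*Proof.* Let $k=m/2$. Choose $j\le n$ so that $p=2^{1-j}$ satisfies $4\delta<pk\le8\delta$, and set $v(x)=x_1\mathbb 1[x_1=\dots=x_j]$. Then $\sigma^2\le8\delta/k$ and $\|\theta\|=p\sqrt j\le8\delta\sqrt n/k$.

Kernel Banzhaf runs least squares on $k$ uniform points and their negatives. Since $v$ is odd, this is least squares on the $k\times n$ matrix $X$ of those points.

Consider the event that row $i$ is the only row in the support of $v$ and the other rows have spectral norm at most $C\sqrt k$. By independence and Lemma A.2, it has probability at least $p/2$. These $k$ events are disjoint, so their union has probability more than $2\delta$. On the union, $\|X^\top X\tilde\theta\|=\sqrt n$ and $\|X\|^2\le Ck$. For small $c_0$ this gives $\|\tilde\theta-\theta\|^2\ge n/(2Ck)^2>\epsilon\sigma^2$. ∎

## 4 Scout Banzhaf

All procedures below take a confidence parameter $L\ge1$. For a sample size $m\ge4L$, write
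$$p=L/m,\qquad\ell=\log(1/p).$$

### 4.1 A Clipped Estimator

For a function $g$ and $\tau>0$, let $w_\tau=\min\{1,g^2/\tau^2\}$, and let $w_0=\mathbb 1[g\ne0]$. If $h$ is $g$ clipped to $[-\tau,\tau]$, then
$$h^2=\tau^2w_\tau,\qquad w_\tau=1\text{ wherever }g\ne h,\qquad|h|+|g-h|=|g|.\tag{4}$$

We use two subroutines.

- **Threshold$(g,q)$** draws $\lceil6L/q\rceil$ uniform points. It returns the least $\tau\ge0$ for which the sample mean of $w_\tau$ is at most $2q$.
- **Clip$(g,m)$** clips $g$ at Threshold$(g,p)$ to obtain $h$. It returns $\frac1m\sum_jh(x_j)x_j$ over $m$ fresh uniform points, using $7m$ points in all.

*Clipped Banzhaf* first finds $\theta_0$ minimizing $\sum_j|v(x_j)-\langle\theta_0,x_j\rangle|$ over $\lceil C(n+L)\rceil$ uniform points. It then returns $\theta_0+\mathrm{Clip}(v-\langle\theta_0,\cdot\rangle,m)$. Both ingredients are familiar: $\ell_1$ regression tolerates outliers (Dwork et al., 2007), and clipping at an empirical threshold underlies the trimmed mean (Lugosi & Mendelson, 2021).

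### 4.2 The Scout Banzhaf Algorithm

Clipping loses a constant factor when large values of $g$ cluster in a few directions. The next procedure looks for those directions. As in adaptive cluster sampling (Thompson, 1990), it takes extra samples correlated with each large value. As in robust mean estimation (Diakonikolas et al., 2016), it reads the directions from a second moment matrix.

Its parameters are $\kappa\in(0,\frac1{10}]$ and $A\ge1$. Appendix B fixes an absolute constant $C_0$ and constants $a,K$ that depend on $\kappa$ and $A$.

> **Algorithm 1: Scout$(w,m)$**, for $w:\{\pm1\}^n\to[0,1]$
>
> 1. Draw $m$ uniform points and mark each point $x$ with probability $w(x)$. If more than $8AL$ are marked, return $\emptyset$.
> 2. Give each marked $x$ a total of $s=\lfloor\kappa/(8Ap)\rfloor$ independent children. A child flips each coordinate of $x$ independently with probability $(1-\rho)/2$, where $\rho=a/\ell$.
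> 3. Mark each child $y$ with probability $w(y)$. *Keep* the marked children of $x$ if there are at most $K$ of them.
> 4. Let $M=\frac1{L\ell}\sum_{y\text{ kept}}yy^\top$, and let $N$ be the positive semidefinite part of $M-C_0I$.
> 5. Return $G=\{x:x^\top Nx>\sqrt\ell\}$.

Scout evaluates $w$ at most $(1+\kappa)m$ times. Testing membership in $G$ needs no evaluations.

> **Algorithm 2: Scout Banzhaf**, with slack $\eta\in(0,1]$
>
> Let $\kappa$ be a small constant multiple of $\eta$. Set $A=4\kappa^{-6}$, $L=\max\{\log\frac1\delta,\ n/(2\log\frac1\epsilon)\}$ and $m=\lceil(1+\eta/2)m_*\rceil$.
>
> 1. Run Clipped Banzhaf with accuracy $\sqrt\epsilon$ and failure probability $e^{-2L}$ to get $\theta_1$. Let $g=v-\langle\theta_1,\cdot\rangle$.
> 2. Let $\tau=\mathrm{Threshold}(g,\kappa^{-6}p)$ and $w=w_\tau$. Let $h$ be $g$ clipped at $\tau$.
> 3. Let $G_0=\mathrm{Scout}(w,\lceil\kappa m\rceil)$ and $h_0=h\mathbb 1_{G_0^c}$.
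> 4. Let $G_1=\mathrm{Scout}(w,m)$. Reuse its $m$ uniform points to form $\theta_2=\frac1m\sum_jh_0(x_j)x_j$.
> 5. Let $F=h\mathbb 1_{G_0}+(g-h)\mathbb 1_{G_1}$ and $\theta_3=\mathrm{Clip}(F,\lceil m/\kappa^2\rceil)$. Only points of $G_0\cup G_1$ require an evaluation of $v$. If there are more than $\kappa m$ such points, set $\theta_3=0$ instead.
> 6. Return $\tilde\phi=2(\theta_1+\theta_2+\theta_3)$.

**Time Complexity.** Fix $\eta$. Apart from evaluating $v$, the algorithm solves one linear program, diagonalizes two $n\times n$ matrices, and performs $O(mn^2+m\log m)$ further arithmetic operations.

### 4.3 Approximation Guarantees

The clipped estimator already has the right order of growth. The proof is in Appendix A.

**Theorem 4.1.** *For all $n$ and all $\epsilon,\delta\in(0,\frac12]$, Clipped Banzhaf with suitable $L$ and $m$ is a non-adaptive $(\epsilon,\delta)$-estimator with $O\big((n+\log\frac1\delta\log\frac1\epsilon)/\epsilon\big)$ samples.*

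The next lemma, proved in Appendix B, is the key to the leading constant. In any direction, the weight that Scout fails to cover is essentially no worse than a single unseen set of measure $p$.

**Lemma 4.2 (Scouting).** *Suppose $\mathbb Ew\le Ap$ and $n\le3L\ell$, and let $L$ and $\ell$ be sufficiently large in terms of $\kappa$ and $A$. With probability at least $1-e^{-(1+\kappa)L}$, the set $G=\mathrm{Scout}(w,m)$ has measure at most $\ell^{-1/3}$ and*
$$\|\Sigma(w\mathbb 1_{G^c})\|\le(2+25\kappa)\,p\ell.$$

Appendix C deduces the upper bound that matches Theorem 3.1.

**Theorem 4.3.** *For every $\eta\in(0,1]$ there is a $c>0$ such that, for all $c$-admissible parameters, Scout Banzhaf is an $(\epsilon,\delta)$-estimator with at most $(1+\eta)m_*$ samples.*

The two terms of $m_*$ combine as a maximum for the following reason. The sampling noise and the bias from unseen points draw on different parts of $\sigma^2$, and the two error vectors are nearly orthogonal.

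**Comparison of Theoretical Guarantees.** Theorem 4.1 improves the bound $O(\frac n\epsilon\log\frac1\delta)$ by a factor of order $\min\{\log\frac1\delta,\ n/\log\frac1\epsilon\}$.

One could also apply a sub-Gaussian mean estimator to the vector $v(x)x$. If $\Gamma$ is its covariance, this gives squared error $O((\operatorname{tr}\Gamma+\|\Gamma\|\log\frac1\delta)/m)$ (Lugosi & Mendelson, 2019). The leading constant can be made $1$ when $\Gamma$ has large effective rank (Lee & Valiant, 2022). However, $\|\Gamma\|$ can be of order $n\sigma^2$, for instance when $v$ is the indicator of a point. Applied directly, these results again multiply $n$ by $\log\frac1\delta$.

## 5 Conclusion

For small $\epsilon$, $\delta\le1/4$ and subexponential budgets, the guarantee of Kernel Banzhaf can be achieved with $(1+o(1))m_*$ samples and no fewer. The constants inside Scout Banzhaf are very large, so its role is to locate the limit. Clipped Banzhaf is the more plausible practical method, although we have not tested it. The exact constant for non-adaptive estimators remains open in general, as does the exact constant for exponential budgets.

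## Appendix A: Clipped Banzhaf Approximation Guarantees

We start with two standard estimates. The first collects forms of the level-one inequality.

**Lemma A.1 (Small Weights).** *Let $w:\{\pm1\}^n\to[0,1]$ and $\|u\|\le1$.*

*(a) If $\mathbb Ew\le q\le1$, then $\|\Sigma(w)\|\le2q\log(2e/q)$.*

*(b) If $\mathbb Ew\le p$, then $\mathbb E[w\,e^{\langle x,u\rangle^2/(4\ell)}]\le4p$.*

*(c) Suppose $\mathbb Ew\le Ap\le1$ with $A\ge1$, and let $J\le\ell$ be a positive integer. Let $\Pi$ project onto the top $\min\{J,n\}$ eigenvectors of $\Sigma(w)$. Then*
$$\operatorname{tr}(\Pi\Sigma(w))\le12Ap\ell,\qquad\|(I-\Pi)\Sigma(w)\|\le12Ap\ell/J.$$

*Proof.* By Hoeffding's inequality, $\mathbb E[w\langle x,u\rangle^2]\le\int_0^\infty\min\{q,2e^{-s/2}\}\,ds$, which gives (a).

Let $P$ be an orthogonal projection of rank $j$ and let $z$ be a standard Gaussian vector. Then
$$\mathbb Ee^{\|Px\|^2/4}=\mathbb Ee^{\langle Pz,x\rangle/\sqrt2}\le\mathbb Ee^{\|Pz\|^2/4}=2^{j/2}.$$
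Hölder's inequality now bounds the expectation in (b) by $p^{1-1/\ell}\sqrt2\le4p$. For (c), the trace is at most
$$\int_0^\infty\min\{Ap,2^{J/2}e^{-s/4}\}\,ds\le4Ap(J+1+\ell)\le12Ap\ell.$$
Each remaining eigenvalue is at most the average of the top $J$. ∎

**Lemma A.2 (Subsets of Rows).** *Let $z_1,\dots,z_m\in\mathbb R^n$ have jointly independent, mean-zero coordinates, each lying in an interval of length $2$. Let $1\le k\le m$ and $t>0$. With probability at least $1-e^{-t}$, every set $\mathcal I$ of at most $k$ indices and every orthogonal projection $P$ satisfy*
$$\sum_{i\in\mathcal I}\|Pz_i\|^2\le C\big(\operatorname{rank}(P)(n+k)+k\log(em/k)+t\big).$$

*Proof.* Fix $\mathcal I$ of size $k$ and a rank $j\ge1$. Let $Z$ have rows $z_i$ for $i\in\mathcal I$. Then $\|ZP\|_F\le\sup_W\langle W,Z\rangle$, where $W$ ranges over $k\times n$ matrices of rank at most $j$ and Frobenius norm $1$.

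This set contains a $\frac14$-net of size at most $36^{(n+k+1)j}$ (Candès & Plan, 2011, Lemma 3.1). The difference between $W$ and its nearest net point splits into two matrices of rank at most $j$ and norm at most $\frac14$. So the supremum is at most twice the maximum over the net. For fixed $W$, Hoeffding's inequality gives $\Pr[\langle W,Z\rangle>s]\le e^{-s^2/2}$. Take a union bound over the net, over the at most $(em/k)^k$ sets $\mathcal I$, and over $j$. ∎

**Lemma A.3 (Threshold).** *With probability at least $1-2e^{-2L}$, the output $\tau$ of Threshold$(g,q)$ satisfies $\tau\le\|g\|/\sqrt q$ and $\mathbb Ew_\tau\le4q$.*

*Proof.* The function $w_\tau$ is continuous and nonincreasing in $\tau\ge0$. At $\|g\|/\sqrt q$ its mean is at most $q$. By a Chernoff bound, its sample mean there is at most $2q$ except with probability $e^{-2L}$. This gives the first claim.

The second claim is immediate if $\mathbb Ew_0\le4q$. Otherwise choose $\tau_0$ with $\mathbb Ew_{\tau_0}=4q$. The sample mean at $\tau_0$ exceeds $2q$ except with probability $e^{-3L}$, and then $\tau>\tau_0$. ∎

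**Lemma A.4 (Bounded Averages).** *Let $0<\kappa\le1$. Suppose $\|h\|\le1$, $|h|\le\kappa^3/\sqrt p$ and $\|\Sigma(h^2)\|\le6\kappa^2\ell$. Let $\xi=\frac1m\sum_{j\le m}h(x_j)x_j-\theta(h)$ for independent uniform points $x_j$.*

*(a) For fixed $\|u\|\le1$, we have $\langle\xi,u\rangle\le C\kappa\sqrt{p\ell}$ with probability at least $1-e^{-2L}$.*

*(b) With probability at least $1-2e^{-2L}$,*
$$\|\xi\|\le\sqrt{n/m}\,(\|h\|+2\kappa)+1/\sqrt m+C\kappa\sqrt{p\ell}.$$

*Proof.* Let $Y_j=h(x_j)x_j-\theta(h)$, $Z=\langle x,u\rangle$ and $\lambda=\kappa^{-1}\sqrt{p/\ell}$. Then $\lambda|h|\le\kappa^2/\sqrt\ell$. Writing $y=|Z|/\sqrt\ell$, Taylor's theorem gives
$$\mathbb Ee^{\lambda hZ}\le1+\lambda\mathbb E[hZ]+3\lambda^2\kappa^2\ell+\lambda^2\kappa^2\ell\;\mathbb E[h^2y^3e^y].$$
Since $y^3e^y\le Ce^{y^2/4}$, Lemma A.1(b) applied to $ph^2$ bounds the last expectation by a constant. As $\lambda^2\kappa^2\ell=p$, we obtain
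$$\mathbb Ee^{\lambda\langle Y_j,u\rangle}\le e^{Cp}\quad\text{for all }\|u\|\le1.$$

Let $u_j$ be vectors of norm at most $1$, each determined by $Y_1,\dots,Y_{j-1}$. The maximal inequality for nonnegative supermartingales shows that, except with probability $e^{-2L}$,
$$\max_{k\le m}\sum_{j\le k}\langle Y_j,u_j\rangle\le D:=(C+2)L/\lambda=(C+2)\kappa m\sqrt{p\ell}.\tag{5}$$
Taking $u_j=u$ proves (a).

By Bernstein's inequality, $\frac1m\sum_jh(x_j)^2\le\|h\|^2+4\kappa^2$ except with probability $e^{-2L}$. In that case
$$\Big(\sum_j\|Y_j\|^2\Big)^{1/2}\le Q:=\sqrt{nm}\,(\|h\|+2\kappa)+\sqrt m.$$
Let $S_k=\sum_{j\le k}Y_j$ and $R=Q+2D$. Apply (5) with $u_j=S_{j-1}/R$ when $\|S_{j-1}\|\le R$, and $u_j=0$ otherwise. If $k$ were the first index with $\|S_k\|>R$, then
$$R^2<\sum_{j\le k}\|Y_j\|^2+2\sum_{j\le k}\langle Y_j,S_{j-1}\rangle\le Q^2+2RD\le R^2.$$
So $\|S_m\|\le R$, which is (b). ∎

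**Lemma A.5 (Clip).** *With probability at least $1-4e^{-2L}$,*
$$\|\mathrm{Clip}(g,m)-\theta(g)\|\le C\|g\|\sqrt{(n+L\ell)/m}.$$

*Proof.* The case $g=0$ is trivial, so scale to $\|g\|=1$. By Lemma A.3, $|h|\le1/\sqrt p$ and $\mathbb Ew_\tau\le4p$. Lemma A.1(a) applied to $ph^2$ gives $\|\Sigma(h^2)\|\le6\ell$. So Lemma A.4(b) with $\kappa=1$ bounds the sampling error. By (4) and Cauchy–Schwarz, the bias satisfies
$$\|\theta(g-h)\|\le\|g-h\|\,\|\Sigma(w_\tau)\|^{1/2}\le C\sqrt{p\ell}.\qquad∎$$

*Proof of Theorem 4.1.* Take $L=1+\log(1/\delta)$. Let $k=\lceil C(n+L)\rceil$ be the size of the first sample, and let $r_j=v(x_j)-\langle\theta,x_j\rangle$. For large $C$, the following hold together with probability at least $1-e^{-2L}$, for absolute constants $C_1$ and $C_2=160\sqrt{2C_1}$.

1. Every unit $u$ has $\sum_j\langle x_j,u\rangle^2\le C_1k$. This is Lemma A.2 with $t=k$.
2. Every unit $u$ has $\sum_j|\langle x_j,u\rangle|\ge k/40$. For fixed $u$, the Paley–Zygmund inequality gives $\Pr[|\langle x,u\rangle|\ge\frac12]\ge\frac3{16}$, so the sum is at least $k/20$ except with probability $e^{-\Omega(k)}$. Apply this on a net of mesh $1/(40\sqrt{C_1})$ and size $e^{O(n)}$, and extend to all $u$ by item 1.
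3. At most $2k/C_2^2$ indices have $|r_j|>C_2\sigma$. This follows from the Markov and Chernoff inequalities.

Let $\Delta=\theta_0-\theta$. By items 1 and 3 and Cauchy–Schwarz, the exceptional indices contribute at most $k\|\Delta\|/160$ to $\sum_j|\langle x_j,\Delta\rangle|$. Optimality of $\theta_0$ gives
$$0\ge\sum_j\big(|r_j-\langle x_j,\Delta\rangle|-|r_j|\big)\ge\frac{k\|\Delta\|}{40}-\frac{2k\|\Delta\|}{160}-2C_2\sigma k.$$
So $\|\Delta\|\le160C_2\sigma$, and (2) gives $\|v-\langle\theta_0,\cdot\rangle\|\le C\sigma$.

By Lemma A.5, the final squared error is at most $C\sigma^2(n/m+p\log(1/p))$. This is at most $\epsilon\sigma^2$ when $m$ is a large constant multiple of $(n+L\log\frac1\epsilon)/\epsilon$. The failure probability is at most $5e^{-2L}\le\delta$. ∎

## Appendix B: The Scouting Lemma

Let $T_\rho f(x)$ be the mean of $f$ over a child of $x$, and write $\langle f,f'\rangle=\mathbb E[ff']$. We use two facts (O'Donnell, 2014, Chapters 2 and 9). For $0\le\rho\le1$,
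$$\rho\|\theta(f)\|^2\le\langle f,T_\rho f\rangle\le\big(\mathbb E|f|^{1+\rho}\big)^{2/(1+\rho)}.\tag{6}$$
The left inequality keeps one level of the Fourier expansion. The right inequality is hypercontractivity.

*Proof of Lemma 4.2.* Let $C_0\ge1$ be the absolute constant from Step 2 below. Choose the other constants in this order, all depending only on $\kappa$ and $A$:

- $\beta=\sqrt{\kappa/(4A)}$.
- $\alpha>0$, such that a binomial variable with mean at least $(1+3\kappa)L$ is below $\alpha L$ with probability at most $e^{-(1+2\kappa)L}$. It exists by the Chernoff bound $e^{-\mu}(e\mu/t)^t$ for falling below $t<\mu$.
- An integer $r$ with $r\alpha>C_0\beta^{-2}+4\beta^{-4}$.
- $\Lambda$, such that a binomial variable with mean at least $\kappa\Lambda/(16A)$ is at least $r$ with probability at least $1-\kappa$.
- $a=\Lambda/(\kappa\beta^2)$, $K=\lceil A^2e^{2a}/\kappa\rceil$ and $K'=C_0AK$.

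More than $8AL$ of the uniform points are marked with probability at most $(e/8)^{8AL}\le e^{-2L}$. We analyze the process without the early return and add this probability at the end.

Define the *mass* of a set $H$ as $\nu(H)=\mathbb E[w\mathbb 1_H]/p$. The total mass is at most $A$. Call $H$ *heavy* if $\nu(H)\ge1+7\kappa$ and some $u$ with $\|u\|\le1$ satisfies $|\langle x,u\rangle|\ge\beta\sqrt\ell$ on all of $H$.

**Step 1: A fixed heavy set contains at least $r\alpha L$ kept children, except with probability $e^{-(1+2\kappa)L}$.**

Let $H'=\{x\in H:T_\rho(w\mathbb 1_H)(x)<\Lambda p\}$. Put $f=w\mathbb 1_{H'}\operatorname{sign}\langle x,u\rangle$ and $q=\mathbb E|f|$. Then $\langle\theta(f),u\rangle\ge q\beta\sqrt\ell$. Since $T_\rho$ has a nonnegative kernel, (6) gives
$$a\beta^2q^2\le\langle f,T_\rho f\rangle\le\langle w\mathbb 1_{H'},T_\rho(w\mathbb 1_H)\rangle\le\Lambda pq.$$
Hence $\nu(H')=q/p\le\kappa$.

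A marked point of $H\setminus H'$ has a binomial number of marked children in $H$, with mean at least $s\Lambda p\ge\kappa\Lambda/(16A)$. So it has at least $r$ of them with probability at least $1-\kappa$.

By Markov's inequality and (6), the probability that a uniform point is marked and has more than $K$ marked children is at most
$$\frac sK\langle w,T_\rho w\rangle\le\frac{A^2p^{2-2\rho}}{pK}=\frac{A^2e^{2a}p}K\le\kappa p.$$
Thus each of the $m$ uniform points, independently, has at least $r$ kept children in $H$ with probability at least
$$(1+6\kappa)(1-\kappa)p-\kappa p\ge(1+3\kappa)p.$$
The claim follows from the choice of $\alpha$.

**Step 2: If at most $8AL$ uniform points are marked, then $\operatorname{tr}N\le K'$, outside an event of probability $2e^{-2L}$.**

There are at most $m$ children, and at most $k=\lceil8AKL\rceil$ are kept. Apply Lemma A.2 with this $k$ and $t=2L$ to the $m$ uniform points. Condition on these points and their marks. Apply the lemma again to the vectors $y-\rho x$, where $y$ is a child of $x$, padding the list with zero vectors to length $m$.

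For large $\ell$ we have $k\le m$, $\rho^2K\le1$ and $n+k\le4L\ell$. Also $\log(em/k)\le\ell$. So every orthogonal projection $P$ satisfies
$$\sum_{y\text{ kept}}\|Py\|^2\le2\sum_{y\text{ kept}}\|P(y-\rho x)\|^2+2\rho^2K\sum_{x\text{ marked}}\|Px\|^2\le C_0L\ell\,(\operatorname{rank}P+AK),$$
where $C_0$ is absolute. Taking $P$ to project onto the range of $N$ gives
$$\operatorname{tr}N=\operatorname{tr}(PM)-C_0\operatorname{rank}P\le K'.$$
By Markov's inequality, $G$ then has measure at most $K'/\sqrt\ell\le\ell^{-1/3}$.

**Step 3: A union bound over a bounded family of heavy sets.**

Let $J=\lceil48AK'/\kappa^2\rceil$, take $\Pi$ from Lemma A.1(c), and put $z(x)=\Pi x/\sqrt\ell$. Partition the ball of radius $R=\sqrt{12A/\kappa}$ in the range of $\Pi$ into cells of diameter at most $\min\{\beta,1/\sqrt{K'}\}$. This can be done with a number of cells bounded in terms of $\kappa$ and $A$.

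Let $\mathcal H$ consist of the preimages under $z$ of all unions of cells. This family depends on $w$ but not on the sample. For large $L$,
$$|\mathcal H|e^{-(1+2\kappa)L}+3e^{-2L}\le e^{-(1+\kappa)L}.$$
So with the required probability, there is no early return, $\operatorname{tr}N\le K'$, and every heavy member of $\mathcal H$ contains at least $r\alpha L$ kept children. Fix such an outcome.

**Step 4: For every unit $u$, the set $H_u=\{x\notin G:|\langle z(x),u\rangle|\ge2\beta\}$ has mass at most $1+9\kappa$.**

Lemma A.1(c) and Markov's inequality give
$$\nu\{\|z(x)\|>R\}\le\kappa,\qquad\nu\big\{\|N^{1/2}(I-\Pi)x\|>\tfrac12\sqrt\ell\big\}\le48AK'/J\le\kappa.$$
Suppose $\nu(H_u)>1+9\kappa$, and remove these two sets from $H_u$. The remainder has mass at least $1+7\kappa$. Its points lie outside $G$, so they satisfy $\|N^{1/2}z(x)\|\le\ell^{-1/4}+\frac12\le1$.

Let $H\in\mathcal H$ correspond to the cells that meet the image of this remainder. By the bound on cell diameters, every $x\in H$ has
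$$|\langle z(x),u\rangle|\ge\beta,\qquad\|N^{1/2}z(x)\|\le2.$$
So $H$ is heavy, with witness $\Pi u$, and it contains $k'\ge r\alpha L$ kept children $y$.

Let $\bar z$ be the average of $\operatorname{sign}(\langle z(y),u\rangle)\,z(y)$ over these children. Then $\|\bar z\|\ge\beta$ and $\bar z^\top N\bar z\le4$. Since $\bar z$ lies in the range of $\Pi$, Cauchy–Schwarz gives
$$\bar z^\top M\bar z\ge\frac1L\sum_{y\in H\text{ kept}}\langle z(y),\bar z\rangle^2\ge\frac{k'}L\|\bar z\|^4\ge r\alpha\|\bar z\|^4.$$
But $M\preceq C_0I+N$, so $\bar z^\top M\bar z\le C_0\|\bar z\|^2+4$. Hence $r\alpha\le C_0\beta^{-2}+4\beta^{-4}$, contradicting the choice of $r$.

**Step 5: The spectral bound.**

Fix a unit $u$. Split $G^c$ into $H_u$ and the rest, and apply Lemma A.1(a) to $w\mathbb 1_{H_u}$. For large $\ell$,
$$\mathbb E[w\mathbb 1_{G^c}\langle\Pi x,u\rangle^2]\le2(1+9\kappa)p(\ell+2)+4\beta^2\ell Ap\le(2+20\kappa)p\ell.$$
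By Lemma A.1(c), $\mathbb E[w\langle(I-\Pi)x,u\rangle^2]\le\kappa^2p\ell$. Minkowski's inequality now gives
$$\mathbb E[w\mathbb 1_{G^c}\langle x,u\rangle^2]\le\big(\sqrt{2+20\kappa}+\kappa\big)^2p\ell\le(2+25\kappa)p\ell.\qquad∎$$

## Appendix C: Scout Banzhaf Approximation Guarantee

*Proof of Theorem 4.3.* Fix $\eta$ and $\kappa$, and let $c\to0$. The choice of $L$ gives $m_*=2L\log(1/\epsilon)/\epsilon$ and $L\ge1/(2c)\to\infty$. Also $\log(1/\epsilon)\le\ell\le(1+o(1))\log(1/\epsilon)$. Hence
$$n\le2L\ell,\qquad2p\ell\le\frac{(1+o(1))\,\epsilon}{1+\eta/2}.\tag{7}$$

Step 1 of Algorithm 2 costs $O(\sqrt\epsilon\,m)$ samples by Theorem 4.1. Steps 2 to 5 cost at most $\lceil6\kappa^6m\rceil$, $(1+\kappa)\lceil\kappa m\rceil$, $(1+\kappa)m$ and $\kappa m$. The total is at most $(1+4\kappa)m\le(1+\eta)m_*$.

We analyze each step conditionally on the success of the earlier ones, and total the failure probabilities at the end.

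*Steps 1 and 2.* By (2), $\|g\|^2\le(1+\sqrt\epsilon)\sigma^2$. It remains to estimate $\theta(g)=\theta-\theta_1$. If $g=0$, the output is exact. Otherwise scale so that $\|g\|=1$. Lemma A.3 gives $\tau\le\kappa^3/\sqrt p$ and $\mathbb Ew\le Ap$.

*Step 3.* This call has parameters $p_0\in[p,p/\kappa]$ and $\ell_0\in[\frac23\ell,\ell]$, so Lemma 4.2 applies. With (4), it gives
$$\|\Sigma(h_0^2)\|=\tau^2\|\Sigma(w\mathbb 1_{G_0^c})\|\le\frac{\kappa^6}p\cdot\frac{5p\ell}\kappa\le6\kappa^2\ell.$$
So $h_0$ satisfies the hypotheses of Lemma A.4.

*Step 4.* Define the sampling error and the discarded part by
$$\xi=\theta_2-\theta(h_0),\qquad d=\theta\big((g-h)\mathbb 1_{G_1^c}\big).$$
We have $n/m\le2p\ell$ by (7), and $1/\sqrt m=o(\sqrt{p\ell})$. So Lemma A.4(b) gives
$$\|\xi\|\le\sqrt{2p\ell}\,(\|h\|+C\kappa).\tag{8}$$
By (4) and Cauchy–Schwarz, every vector $u$ satisfies
$$\langle d,u\rangle^2\le\|g-h\|^2\;u^\top\Sigma(w\mathbb 1_{G_1^c})u.\tag{9}$$
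Lemma 4.2 therefore gives
$$\|d\|^2\le(2+25\kappa)\,p\ell\,\|g-h\|^2.\tag{10}$$
Bounds (8) and (10) concern the same sample. We combine them by a union bound, so no independence is needed.

Next we show that $\xi$ and $d$ are nearly orthogonal. Take $\Pi$ from Lemma A.1(c) with $J=\lceil12A/\kappa^2\rceil$. It depends only on $w$, so it is fixed before Step 4. Since $\Sigma(w\mathbb 1_{G_1^c})\preceq\Sigma(w)$, inequality (9) gives $\|(I-\Pi)d\|\le\kappa\sqrt{p\ell}$.

Apply Lemma A.4(a) on a $\frac12$-net of the unit sphere in the range of $\Pi$. This gives $\|\Pi\xi\|\le C\kappa\sqrt{p\ell}$ except with probability $5^Je^{-2L}$. Hence
$$|\langle\xi,d\rangle|\le\|\Pi\xi\|\,\|d\|+\|\xi\|\,\|(I-\Pi)d\|\le C\kappa p\ell.$$
By (4), $\|h\|^2+\|g-h\|^2\le1$. Combining this with (8) and (10),
$$\|\xi-d\|^2\le2p\ell\big(\|h\|^2+\|g-h\|^2+C\kappa\big)\le(1+C\kappa)\,2p\ell.\tag{11}$$

*Step 5.* By Lemma 4.2, $G_0\cup G_1$ has measure $o(1)$. So the expected number of this step's points that fall in it is $o(m)$. By a Chernoff bound, the number exceeds $\kappa m$ with probability at most $2^{-\kappa m}\le e^{-2L}$. Since $|F|\le|g|$, Lemma A.5 and (7) give
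$$\|\theta_3-\theta(F)\|\le C\kappa\sqrt{p\ell}.\tag{12}$$

*Total error.* We have $g=h_0+F+(g-h)\mathbb 1_{G_1^c}$, so
$$\theta_2+\theta_3-\theta(g)=(\xi-d)+(\theta_3-\theta(F)).$$
Combine (11) and (12), undo the scaling, and apply (7):
$$\|\tilde\theta-\theta\|^2\le(1+C\kappa)\,2p\ell\,(1+\sqrt\epsilon)\sigma^2\le\frac{(1+C\kappa)(1+o(1))}{1+\eta/2}\,\epsilon\sigma^2.$$
The constant $C$ is absolute. So the right side is at most $\epsilon\sigma^2$ when $\kappa$ is a small enough multiple of $\eta$ and $c$ is small.

The total failure probability is at most $2e^{-(1+\kappa)L}+(5^J+C)e^{-2L}$. Since $J$ is fixed and $L\to\infty$, this is at most $e^{-L}\le\delta$ for small $c$. ∎
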